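# A SHORT PROOF OF THE REGRET BOUND FOR TOP-FOCUSED ONLINE PREFERENCE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A practitioner who selects a Large Language Model (LLM) from pairwise preferences needs to know how long the procedure can keep recommending the wrong model. For Top-focused Online Preference Sampling (TOPS), Anonymous (2026) answer this question with a logarithmic bound on cumulative regret. We give a simpler, self-contained proof of their theorem, for the same algorithm and under the same assumptions. The main observation is that proportional sampling avoids repetition: the expected number of earlier queries of the sampled pair is at most a constant over the total variance of the leader's margins. A wrong leader keeps this variance large, so the number of wrong recommendations is bounded by counting queries. The proof needs no matrix concentration, no auxiliary estimator, and no analysis of which comparisons are informative. It also improves the dependence on the number $m$ of near competitors from $m^4$ to $m^2$.

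## 1 INTRODUCTION

Preference annotations are expensive, so practitioners comparing LLMs want to spend them on the models that might be best. TOPS (Anonymous, 2026) does this with a Bradley-Terry model (Bradley & Terry, 1952). It maintains a leader and a set of credible challengers, and it draws comparisons in proportion to how much they would reduce the variance of the margins between them. The rule is randomized, and it may compare two challengers instead of testing the leader. This raises a question: *why must such a rule dislodge a wrong leader quickly?*

The original proof, which is the only one we know of, identifies a set of informative "witness" comparisons and shows that the rule gives them enough probability. In this work, we show that witnesses are unnecessary. It suffices to average the query count of a pair under the sampling law, and this average can be bounded directly from the definition of the covariance matrix.

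Our contributions are the following:

- We replace the coverage lemma for witness pairs, and its block decomposition of a Gram matrix, by two one-line estimates on the acquisition scores (Lemma A.4).
- We treat noise, prompt heterogeneity, and the box constraint with one first-order optimality condition (Lemma A.2). The original proof fits a second estimator to corrected labels and compares the two fits through normal cones and graph cuts.
- We replace the matrix Chernoff inequality by a scalar bound that the final counting step needs anyway (Lemma A.3).

Together these steps prove Theorem 5.1 of Anonymous (2026) in full, in a sharper form. The only probabilistic tools are Markov's inequality, Ville's inequality, and Hoeffding's lemma.

## 2 RELATED WORK

**Active Best-Model Identification** The algorithm, the preference model, and the theorem we reprove are due to Anonymous (2026). We keep their outline of confidence, localization, and counting. We also reuse three of their elementary steps, and prove each below: the Taylor bound on prompt bias, the covariance comparison (7), and the exponential supermartingale in Lemma A.1. Other recent analyses concern different sampling rules, including cost-aware tracking (Gharat et al., 2026) and softmax sampling by ranking risk (He et al., 2026).

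**Optimal Experimental Design** In A-optimal design, the design-weighted sum of the marginal variance reductions equals the total variance. This identity is familiar from equivalence theory (Kiefer, 1974), and the first estimate in Lemma A.4 is its regularized form. Our use of it is to bound how often a randomized rule repeats a query.

**Confidence Bounds for Bradley-Terry Models** Graph resistance is known to govern estimation from comparisons (Hendrickx et al., 2019). We control the noise by the method of mixtures, exactly as in Abbasi-Yadkori et al. (2011), and include that short argument. Our test vector in Lemma A.2 was suggested by the sorted-gap argument of Anonymous (2026, Lemma C.1), and is in the spirit of the truncation method of Stampacchia (1965). Yang & Ma (2026) use level sets of the error vector to obtain entrywise bounds in the well-specified model.

**Rank-One Potential Arguments** Batson et al. (2012) and Srivastava & Vershynin (2013) control sums of rank-one matrices by following a scalar potential through Sherman–Morrison updates. Lemma A.3 applies this idea to the inverse variance of a single margin, where the original proof invokes Tropp (2012).

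## 3 PROBLEM SETUP

**Setup** There are $K\ge2$ models and $N$ prompts. Model $i$ has score $w_i+\xi_{i,n}$ on prompt $n$. Define $\phi_{ij}\in\mathbb R^K$ by $\phi_{ij}^\top x=x_i-x_j$. For a pair $e=\{i,j\}$ with $i<j$, write $\phi_e=\phi_{ij}$ and $\eta_{en}=\xi_{i,n}-\xi_{j,n}$.

**Sequential Protocol** Round $s$ queries a pair $e_s$ on a prompt $n$, with replacement. Writing $\phi_s=\phi_{e_s}$ and $\sigma(x)=1/(1+e^{-x})$, the answer is a fresh Bernoulli variable $y_s$ with mean $\sigma(\phi_s^\top w+\eta_{e_sn})$. Let $\mathcal F_t$ be the history of the first $t$ rounds, and let $n_e(t)$ count the queries of $e$ among them.

**Prompt Heterogeneity** Fixed dissimilarities $D_{en}\ge0$, with $\bar D_e=\sum_nD_{en}>0$, define prompt laws $q_e^D(n)=D_{en}/\bar D_e$. Let $\mathbb E_e^D$ denote the average over $n$ under this law, and $\mathbb E_n$ the uniform average. The bias level, called $\beta_D$ in the original paper, is

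$$
b=\max\Big\{\tfrac1{20}\max_e\mathbb E_n\eta_{en}^2,\ \ \tfrac14\max_e|\mathbb E_e^D\eta_{en}|+\tfrac1{20}\max_e\mathbb E_e^D\eta_{en}^2\Big\}.
$$

## 4 METHODS

We recall the version of TOPS to which the theorem applies (Anonymous, 2026, Appendix C.1). Its parameters are $W>0$ and $\delta,p\in(0,1)$. Set $\alpha=\sigma'(2W)$ and

$$
\beta_t=\sqrt{\frac{2\log(3/\delta)+K\log(1+2\alpha t/K)}{\alpha}}+2W\sqrt K,\qquad z_t=\frac{\beta_t}{2\sqrt\alpha}.
$$

**Bradley-Terry Posterior** The estimate $\hat w_t$ is the minimizer over $[-W,W]^K$ of

$$
L_t(x)=\tfrac12\|x\|_2^2+\sum_{s\le t}\big\{\log(1+e^{\phi_s^\top x})-y_s\phi_s^\top x\big\}.
$$

With $\alpha_{e,t}=\sigma'(\phi_e^\top\hat w_t)$, the covariance and the margin variances are given by

$$
\Sigma_t^{-1}=I+\sum_e n_e(t)\,\alpha_{e,t}\,\phi_e\phi_e^\top,\qquad \hat\sigma_e(t)^2=\phi_e^\top\Sigma_t\phi_e. \tag{1}
$$

**Leader and Challengers** The recommendation is the leader $\ell_t=\arg\max_i\hat w_{t,i}$, with ties broken by index. Its challengers are

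$$
\mathcal C_t=\{k\ne\ell_t:\ \hat w_{t,\ell_t}-\hat w_{t,k}\le z_t\hat\sigma_{\ell_tk}(t)\}.
$$

The candidate set $\mathcal P_t$ consists of all pairs within $\{\ell_t\}\cup\mathcal C_t$.

**Query Selection** With probability $p$, round $t+1$ explores by drawing a uniform pair and a uniform prompt. Otherwise it draws $e\in\mathcal P_t$ from

$$
\pi_t(e)\propto\bar D_eA_t(e),\qquad A_t(e)=\sum_{k\in\mathcal C_t}\frac{\alpha_{e,t}\,(\phi_e^\top\Sigma_t\phi_{\ell_tk})^2}{1+\alpha_{e,t}\,\hat\sigma_e(t)^2}, \tag{2}
$$

followed by a prompt from $q_e^D$. If $\mathcal C_t$ is empty, the best $\min\{2,K-1\}$ non-leaders take its place in $\mathcal P_t$ and in (2).

## 5 THEORY

**Assumption 5.1** (Bounded Scores and Centered Residuals)**.** We have $\sum_iw_i=0$, $\|w\|_\infty\le W$, and $\mathbb E_n\xi_{i,n}=0$ for each $i$. The vector $w$ has a unique largest coordinate $i^*$.

Define the gaps and the set of near competitors, for $\varepsilon>0$, by

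$$
\Delta_j=w_{i^*}-w_j,\quad \gamma=\frac{(K-1)b}{\alpha},\quad g_j=\Delta_j-\gamma,\quad N_\varepsilon=\{j\ne i^*:g_j\le\varepsilon\},\quad m=|N_\varepsilon|.
$$

Let $T_\varepsilon$ be the least positive integer such that every integer $t\ge T_\varepsilon$ satisfies

$$
t\ge\frac{14(K-1)}p\log\frac{6Kt^2}\delta\qquad\text{and}\qquad\frac{2\beta_t}\alpha\sqrt{\frac{K-1}{pt}}\le\varepsilon. \tag{3}
$$

With $\chi_D=\min_e\bar D_e/\max_e\bar D_e$, put

$$
q_0=q_1=1,\qquad q_r=\frac{8\chi_D\alpha}{3(r+1)(2+(r-1)^2/16)}\quad(r\ge2).
$$

These quantities all agree with those of Anonymous (2026). For the sharper bound, let $J=\{i^*\}\cup N_\varepsilon$ and $\chi=\min_{e\subseteq J}\bar D_e/\max_{e\subseteq J}\bar D_e$, with $\chi=1$ if $m=0$. Note that $\chi_D\le\chi\le1$.

**Theorem 5.1** (Cumulative Regret of TOPS)**.** Let Assumption 5.1 hold, fix $\varepsilon>0$, and suppose $\Delta_j>\gamma$ for all $j\ne i^*$. With probability at least $1-\delta$, every $T\ge1$ satisfies

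$$
\sum_{t=1}^T\Delta_{\ell_t}\le2W\min\{T,T_\varepsilon\}+\frac{3m^2\beta_T^2}{(1-p)\chi\alpha^2}\sum_{j\in N_\varepsilon}\frac{\Delta_j}{g_j^2}, \tag{4}
$$

and consequently

$$
\sum_{t=1}^T\Delta_{\ell_t}\le2W\min\{T,T_\varepsilon\}+\frac{3m\beta_T^2}{(1-p)q_m\alpha^2}\sum_{j\in N_\varepsilon}\frac{\Delta_j}{g_j^2}. \tag{5}
$$

Inequality (5) is the original theorem with universal constant $C=3$; the original proof gives $C=5$. For $m\ge2$, the factor $m/q_m$ has order $m^4/(\chi_D\alpha)$, and (4) replaces it by $m^2/\chi$.

The reason for the bound is as follows. After time $T_\varepsilon$, the leader and its challengers all lie in $J$. While a suboptimal model $j$ leads, its margin against $i^*$ has variance at least $16\alpha g_j^2/\beta_t^2$. This forces $\pi_t$ to put half its mass on pairs with $O(\beta_t^2/(\chi\alpha^2g_j^2))$ earlier queries. The set $J$ contains at most $m^2$ pairs, so such queries run out. Appendix A gives the complete proof.

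## 6 CONCLUSION

We derived the regret guarantee of TOPS from a bound on how often proportional sampling repeats a comparison. The resulting proof has fewer ingredients and a better dependence on the number of near competitors.

**Limitations** As in the original theorem, the guarantee covers the variant in Section 4, which differs from the implementation used in the original experiments, and it requires every gap to exceed $\gamma$. We do not revisit the separate stopping-time theorem of that paper, and we do not claim that the factor $m^2$ is optimal.

## A PROOF OF THE THEOREM

### A.1 Analysis Setup

We use two classical results. A nonnegative supermartingale that starts at $1$ stays below $1/\theta$ at all times with probability at least $1-\theta$ (Ville, 1939). A random variable $y\in[0,1]$ satisfies $\mathbb Ee^{\lambda(y-\mathbb Ey)}\le e^{\lambda^2/8}$ for every real $\lambda$ (Hoeffding, 1963).

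Write $\|x\|_M^2=x^\top Mx$, and let

$$
H_t=I+\alpha\sum_{s\le t}\phi_s\phi_s^\top,\qquad v_e(t)=\|\phi_e\|_{H_t^{-1}}^2. \tag{6}
$$

On $[-2W,2W]$ we have $\alpha\le\sigma'\le1/4$. Hence $I\preceq H_t\preceq\Sigma_t^{-1}\preceq H_t/(4\alpha)$, and

$$
4\alpha\,v_e(t)\le\hat\sigma_e(t)^2\le v_e(t)\le2. \tag{7}
$$

For a set $U$ of models, distinct $i,j\in U$, and $x\in\mathbb R^K$,

$$
\sum_{e\subseteq U}(\phi_e^\top x)^2\ge\frac{|U|}2(x_i-x_j)^2. \tag{8}
$$

Indeed, the pair $\{i,j\}$ contributes $(x_i-x_j)^2$, and each other $k\in U$ contributes $(x_i-x_k)^2+(x_k-x_j)^2\ge\frac12(x_i-x_j)^2$.

### A.2 Lemmas

**Lemma A.1** (Scalar Lower Tail)**.** Let $Z_s\in[0,1]$ be $\mathcal F_s$-measurable. With probability at least $1-\theta$, for all $t$,

$$
\sum_{s\le t}Z_s\ge\frac12\sum_{s\le t}\mathbb E[Z_s\mid\mathcal F_{s-1}]-\log\frac1\theta.
$$

*Proof.* Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{s\le t}\big(\frac12\mathbb E[Z_s\mid\mathcal F_{s-1}]-Z_s\big)$ is a supermartingale. Apply Ville's inequality. □

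**Lemma A.2** (Pairwise Confidence)**.** With probability at least $1-\delta/3$, for all $t$ and all pairs $e$,

$$
|\phi_e^\top(\hat w_t-w)|\le\gamma+\tfrac12z_t\hat\sigma_e(t).
$$

*Proof.* *Bias.* Let $\mu_s=\mathbb E[y_s\mid\mathcal F_{s-1},e_s]$. Since $\sigma'\le1/4$ and $|\sigma''|\le1/10$, Taylor's theorem gives $|\mathbb E\sigma(x+\eta)-\sigma(x)|\le\frac14|\mathbb E\eta|+\frac1{20}\mathbb E\eta^2$. Given $\mathcal F_{s-1}$ and $e_s$, the prompt law is a mixture of $q_{e_s}^D$ and the uniform law, under which the residuals have mean zero. Thus $|\mu_s-\sigma(\phi_s^\top w)|\le b$.

*Noise.* Let $S_t=\sum_{s\le t}(y_s-\mu_s)\phi_s$. By Hoeffding's lemma, $\exp\{2\sqrt\alpha\,x^\top S_t-\frac12x^\top(H_t-I)x\}$ is a supermartingale for each $x\in\mathbb R^K$. So is its average over $x\sim\mathcal N(0,I)$, which equals

$$
(\det H_t)^{-1/2}\exp\big\{2\alpha\|S_t\|_{H_t^{-1}}^2\big\}.
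$$

With probability at least $1-\delta/3$, this stays below $3/\delta$. We have $\det H_t\le(\operatorname{tr}H_t/K)^K=(1+2\alpha t/K)^K$ and $\|w\|_{H_t^{-1}}\le W\sqrt K$. On this event, therefore,

$$
\|S_t-w\|_{H_t^{-1}}\le\beta_t/2\qquad\text{for all }t. \tag{9}
$$

*Optimality.* Put $d=\hat w_t-w$ and $h=b/\alpha$. We shrink the gaps between the coordinates of $d$ by setting

$$
u_k=\int_0^{d_k}\mathbf 1_F(x)\,dx,\qquad F=\mathbb R\setminus\bigcup_{i=1}^K(d_i,d_i+h).
$$

If $d_i\ge d_j$, then $u_i-u_j$ is the length of $F\cap[d_j,d_i]$. This set omits $(d_j,d_j+h)$, and at most $K-1$ of the deleted intervals meet $[d_j,d_i]$. Hence

$$
0\le u_i-u_j\le(d_i-d_j-h)_+\qquad\text{and}\qquad|\phi_{ij}^\top(d-u)|\le(K-1)h=\gamma. \tag{10}
$$

If $\phi_s^\top u>0$, then (10) gives $\phi_s^\top d\ge\phi_s^\top u+h$, so

$$
\sigma(\phi_s^\top\hat w_t)-\mu_s\ge\alpha\,\phi_s^\top d-b\ge\alpha\,\phi_s^\top u.
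$$

Symmetrically, $\sigma(\phi_s^\top\hat w_t)-\mu_s\le\alpha\,\phi_s^\top u$ if $\phi_s^\top u<0$.

Each $u_k$ lies between $0$ and $d_k$. It follows that $d^\top u\ge\|u\|_2^2$ and that $\hat w_t-u\in[-W,W]^K$. Optimality of $\hat w_t$ on the box now gives

$$
\begin{aligned}
0\ge\nabla L_t(\hat w_t)^\top u&=d^\top u+\sum_{s\le t}\big(\sigma(\phi_s^\top\hat w_t)-\mu_s\big)\phi_s^\top u-(S_t-w)^\top u\\
&\ge\|u\|_{H_t}^2-(S_t-w)^\top u.
\end{aligned}
$$

By (9) and Cauchy–Schwarz, $\|u\|_{H_t}\le\beta_t/2$. Then (7) yields $|\phi_e^\top u|\le\frac12\beta_t\sqrt{v_e(t)}\le\frac12z_t\hat\sigma_e(t)$. Adding the second bound in (10) completes the proof. □

**Lemma A.3** (Exploration)**.** With probability at least $1-\delta/3$, we have $z_t\hat\sigma_e(t)\le\varepsilon/2$ for all $t\ge T_\varepsilon$ and all pairs $e$.

*Proof.* Fix $e=\{i,j\}$ with $i<j$, and write $v_t=v_e(t)$. The vector $x=H_t^{-1}\phi_e/v_t$ satisfies $x_i-x_j=1$. By the Sherman–Morrison formula and (7),

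$$
\frac1{v_{t+1}}-\frac1{v_t}\ge\frac{v_t-v_{t+1}}{v_t^2}=\frac{\alpha(\phi_{t+1}^\top x)^2}{1+\alpha\,v_{e_{t+1}}(t)}\ge\frac{2\alpha}3(\phi_{t+1}^\top x)^2.
$$

Let $\bar x$ be $x$ with every coordinate clipped to $[x_j,x_i]$, and set $Z_{t+1}=(\phi_{t+1}^\top\bar x)^2$. Then $Z_{t+1}\le\min\{1,(\phi_{t+1}^\top x)^2\}$. Applying (8) to $\bar x$, the exploration branch alone gives

$$
\mathbb E[Z_{t+1}\mid\mathcal F_t]\ge p\binom K2^{-1}\frac K2=\frac p{K-1}.
$$

Apply Lemma A.1 with $\theta=\delta/(3K^2)$ for each pair $e$. For $t\ge T_\varepsilon$, the first condition in (3) implies $t\ge K$, and hence $\log(1/\theta)\le pt/(14(K-1))$. Summing the increments of $1/v_t$ gives

$$
\frac1{\hat\sigma_e(t)^2}\ge\frac1{v_t}\ge\frac{2\alpha}3\Big(\frac12-\frac1{14}\Big)\frac{pt}{K-1}\ge\frac{\alpha pt}{4(K-1)}.
$$

The second condition in (3) turns this into the claim. □

**Lemma A.4** (Repetition under Proportional Sampling)**.** Suppose $\mathcal C_t\ne\varnothing$ and $\{\ell_t\}\cup\mathcal C_t\subseteq J$. With $V_t=\sum_{k\in\mathcal C_t}\hat\sigma_{\ell_tk}(t)^2$,

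$$
\sum_{e\in\mathcal P_t}\pi_t(e)\,n_e(t)\le\frac3{\chi\alpha V_t}.
$$

*Proof.* Drop the index $t$ and let $x_k=\Sigma\phi_{\ell k}$ for $k\in\mathcal C$. The denominators in (2) lie in $[1,3/2]$ by (7). The definition (1) of $\Sigma$ gives

$$
\sum_{e\in\mathcal P}n_eA(e)\le\sum_k\sum_en_e\alpha_e(\phi_e^\top x_k)^2\le\sum_kx_k^\top\Sigma^{-1}x_k=V.
$$

Since $\phi_{\ell k}^\top x_k=\hat\sigma_{\ell k}^2$, inequality (8) and Cauchy–Schwarz give

$$
\sum_{e\in\mathcal P}A(e)\ge\frac{2\alpha}3\sum_k\sum_{e\in\mathcal P}(\phi_e^\top x_k)^2\ge\frac\alpha3(|\mathcal C|+1)\sum_k\hat\sigma_{\ell k}^4\ge\frac\alpha3V^2.
$$

Divide the first estimate by the second, and use $\pi(e)\le A(e)/\big(\chi\sum_{f\in\mathcal P}A(f)\big)$. □

### A.3 Proof of Theorem 5.1

*Proof.* For $j\in N_\varepsilon$, let $B_j(t)=\beta_t^2/(\chi\alpha^2g_j^2)$, which is nondecreasing in $t$. Since $4W^2\alpha=(W/\cosh W)^2\le1$, we have $\beta_t^2\ge4W^2(\log(3/\delta)+K)$. Together with $g_j\le2W$ and $\alpha\le1/4$, this gives

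$$
B_j(t)\ge16\log(3K/\delta)\ge16. \tag{11}
$$

Let $Z_{t+1}^j$ be the indicator that $e_{t+1}\subseteq J$ and $n_{e_{t+1}}(t)+1\le B_j(t)/2$. There are $\binom{m+1}2\le m^2$ pairs in $J$, and each query increases the count of its pair. On every sample path, therefore,

$$
\sum_{t=0}^TZ_{t+1}^j\le m^2B_j(T)/2. \tag{12}
$$

Here round $T+1$ belongs to the continuing process and does not affect the first $T$ recommendations. With probability at least $1-\delta$, the conclusions of Lemmas A.2 and A.3 hold, as does that of Lemma A.1 for every $Z^j$ with $\theta=\delta/(3K)$. Fix a sample path in this event.

*Localization.* Let $t\ge T_\varepsilon$. For every $k\ne i^*$, Lemma A.2 gives

$$
\hat w_{t,i^*}-\hat w_{t,k}\ge g_k-\tfrac12z_t\hat\sigma_{i^*k}(t). \tag{13}
$$

By Lemma A.3, the right side is at least $g_k-\varepsilon/4$. If $k\in\{\ell_t\}\cup\mathcal C_t$, the left side is at most $\hat w_{t,\ell_t}-\hat w_{t,k}\le\varepsilon/2$. Hence $g_k\le\varepsilon$ for all such $k$, that is, $\{\ell_t\}\cup\mathcal C_t\subseteq J$.

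*A wrong leader.* Suppose in addition that $\ell_t=j\ne i^*$. Then $j\in N_\varepsilon$, and (13) gives

$$
0\le\hat w_{t,j}-\hat w_{t,i^*}\le\tfrac12z_t\hat\sigma_{ji^*}(t)-g_j.
$$

It follows that $i^*\in\mathcal C_t$ and $V_t\ge\hat\sigma_{ji^*}(t)^2\ge16\alpha g_j^2/\beta_t^2$. By Lemma A.4 and (11), the mean of $n_e(t)+1$ under $\pi_t$ is at most $\frac3{16}B_j(t)+1\le B_j(t)/4$. The law $\pi_t$ is determined by the history and is used with probability $1-p$. At this history, Markov's inequality thus gives

$$
\mathbb E[Z_{t+1}^j\mid\mathcal F_t]\ge(1-p)/2.
$$

*Counting.* Let $M_j=\#\{T_\varepsilon\le t\le T:\ell_t=j\}$. Lemma A.1, (12), and (11) yield

$$
\frac{1-p}4M_j\le\frac{m^2B_j(T)}2+\log\frac{3K}\delta\le\frac9{16}m^2B_j(T),
$$

so $M_j\le3m^2B_j(T)/(1-p)$. The rounds before $T_\varepsilon$ cost at most $2W$ each, and the remaining rounds cost $\sum_{j\in N_\varepsilon}\Delta_jM_j$. This proves (4).

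To deduce (5), it suffices to check that $m/\chi\le1/q_m$. If $m\le1$, then $\chi=q_m=1$. If $m\ge2$, then $\alpha\le1/4$ gives $q_m\le\chi_D/(3(m+1))\le\chi/m$. □
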